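\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Short Proofs of Bounds on the Growth Rate\\ in Stochastic Max-Plus Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\maketitle

\begin{abstract}
We study a max-plus linear system with independent, identically distributed transition matrices whose largest entry has a finite mean. Krivulin's lower bounds on its growth rate are proved by choosing a path and taking the mean of its weight. When all entries have finite means, one such step also proves his estimate $C/m$ for the error of the $m$th upper bound, and improves it to $C/(m+1)$. For each $m$, a system of order $m+1$ attains the improved estimate.
\end{abstract}

\section{Introduction}

Queueing networks, production lines and other systems with synchronization are often described by linear recurrences over the max-plus algebra \cite{BCOQ}. Their long-run performance is measured by the growth rate of the state vector. For random systems this rate is rarely available in closed form, which has led to the study of bounds \cite{BK,GY,K}.

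Krivulin \cite{K} gives an upper bound and several lower bounds (Lemmas 1--3 and Corollary 4 there), and concludes that the error of the $m$th upper bound is at most $C/m$ for an explicit $C$ (Lemma 5 there). His route to this estimate starts with a rank-one inequality for conjugate matrices. It is applied to every second block of a long product, and the factors are regrouped to give a two-parameter bound, which is then specialized. For ordinary products of nonnegative matrices, Protasov and Jungers \cite{PJ} obtain an analogue of one of the lower bounds, and derive an error of order $1/m$ from the existence of an invariant functional.

In this note we prove all five statements of \cite{K}, with no additional assumptions. The main simplification is a direct proof of the error estimate (Theorem~\ref{T-error}). We leave one step free between two optimal paths, and join them by a matrix entry whose position is independent of that matrix. This replaces the whole chain just described. For independent, identically distributed matrices with integrable entries, it gives the sharp estimate $C/(m+1)$. We also show that the two-parameter bound follows at once from the simpler bound by row maxima, and prove the spectral bound without the limit theorem for matrix powers. For the upper bound and the bound by row maxima, our arguments are in substance those of \cite{K}. Concatenation of optimal paths is a standard device of percolation theory \cite{HW}, and we claim only its use here.

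We first fix the notation and the model, then prove the bounds, and finish with the error. The test system of \cite{K} serves as an illustration.

\section{Max-Plus Products and Random Indices}

We consider $n\times n$ matrices with entries in $[-\infty,\infty)$ and the product
$$
(U\otimes V)_{ik}=\max_{j}(U_{ij}+V_{jk}).
$$
The empty product is the identity matrix, with $0$ on the diagonal and $-\infty$ elsewhere. Scalar formulas are written in ordinary arithmetic. The largest entry in row $i$ and the largest entry overall are denoted by
$$
\|U\|_{i}=\max_{j}U_{ij},
\qquad
\|U\|=\max_{i,j}U_{ij}.
$$

Thus $\|B_{1}\otimes\cdots\otimes B_{s}\|$ is the largest weight $\sum_{t=1}^{s}(B_{t})_{i_{t-1}i_{t}}$ of a path $i_{0},\ldots,i_{s}$. In particular, $\|U\otimes V\|\leq\|U\|+\|V\|$. The spectral radius of a matrix $M$ is its largest cycle mean,
$$
\rho(M)=\max_{1\leq p\leq n}\ \max_{i_{0},\ldots,i_{p}=i_{0}}\frac{1}{p}\sum_{t=1}^{p}M_{i_{t-1}i_{t}},
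$$
which is the trace formula of \cite{K} written out. When quoting \cite{K}, we write $\bm{0}$ for the column of zeros and $U^{-}=-U^{T}$ for the conjugate of a finite matrix or vector.

The random weights below take values in $[-\infty,\infty)$ and have integrable positive parts. On such variables expectation is additive and monotone, with the value $-\infty$ allowed. The mean of a matrix is taken entrywise.

Our tool is the formula of total expectation. Let $(Z_{s})$ be a finite family of such variables, and let $S$ be a random index independent of the family. For any constants $c_{s}\leq\E Z_{s}$, we have
\begin{equation}\label{E-index}
\E Z_{S}=\sum_{s:\,\mathbb{P}(S=s)>0}\mathbb{P}(S=s)\,\E Z_{s}\geq\E c_{S}.
\end{equation}
Whenever an index is chosen to attain a maximum, ties are broken in a fixed order.

\section{The Stochastic System and Its Growth Rate}

Throughout, $A(1),A(2),\ldots$ are independent, identically distributed matrices with $\E\|A(1)\|$ finite. The entries of one matrix may depend on each other. The system is
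$$
\bm{x}(k)=A^{T}(k)\otimes\bm{x}(k-1),
$$
with $\bm{x}(0)$ almost surely finite. Put
$$
A_{k}=A(1)\otimes\cdots\otimes A(k),
\qquad
h_{k}=\E\|A_{k}\|,
\qquad
h_{0}=0.
$$

As in \cite{K}, we start from the representation of the growth rate
\begin{equation}\label{E-rate}
\lambda=\lim_{k\to\infty}\frac{1}{k}\max_{i}x_{i}(k)=\lim_{k\to\infty}\frac{h_{k}}{k}
\qquad\text{almost surely}.
\end{equation}
It comes from Kingman's theorem \cite{Kingman}: if $(\zeta_{pq})$ is a stationary ergodic subadditive family with $\E\max(\zeta_{01},0)<\infty$, then $\E\zeta_{0k}/k$ has a limit in $[-\infty,\infty)$, and $\zeta_{0k}/k$ tends to that limit almost surely. Here $\zeta_{pq}=\|A(p+1)\otimes\cdots\otimes A(q)\|$, and the finite vector $\bm{x}(0)$ does not affect the limit.

The proofs use only $h_{k}/k\to\lambda$. In particular, for any integer $p\geq1$,
\begin{equation}\label{E-step}
h_{k+p}\geq h_{k}+d\ \text{ for all }k\geq0
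\quad\Longrightarrow\quad
\lambda\geq d/p,
\end{equation}
because the hypothesis gives $h_{sp}\geq sd$ for all $s\geq1$.

In the test system, $n=2$ and the entries are independent exponential variables of mean $1$. Then $\lambda=407/228\approx1.7851$ \cite{BCOQ}. We take the means needed for this example from \cite{K}. They play no part in the proofs.

\section{A Two-Sided Bound}

The first lower bound comes from a path that repeats a fixed cycle.

\begin{lemma}[{\cite[Lemma 1]{K}}]\label{L-two}
For every integer $m\geq1$,
$$
\rho(\E A_{m})/m\leq\lambda\leq h_{m}/m.
$$
\end{lemma}

\begin{proof}
Write $A_{sm}=B_{1}\otimes\cdots\otimes B_{s}$, where each block has $m$ factors. Let $i_{0},i_{1},\ldots$ run periodically around a cycle of largest mean in $\E A_{m}$. Then
$$
\sum_{t=1}^{s}(B_{t})_{i_{t-1}i_{t}}\leq\|A_{sm}\|\leq\sum_{t=1}^{s}\|B_{t}\|.
$$
If $s$ is a multiple of the cycle length, taking means gives $s\rho(\E A_{m})\leq h_{sm}\leq sh_{m}$. Divide by $sm$ and let $s\to\infty$.
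\end{proof}

For the test system and $m=1,2,3$, the lemma places $\lambda$ in the intervals $[1.0000,2.0833]$, $[1.3750,1.9282]$ and $[1.5123,1.8807]$.

\section{Lower Bounds from Row Maxima}

The next two bounds are stated in \cite{K} for matrices with finite entries. In the form given here they hold without this restriction, although they may then equal $-\infty$. Put
$$
r_{m}=\min_{i}\E\|A_{m}\|_{i}.
$$
For finite matrices this is the quantity $-\|\E(A_{m}\otimes\bm{0})^{-}\|$ of \cite{K}.

\begin{lemma}[{\cite[Lemma 2]{K}}]\label{L-row}
For every integer $m\geq1$, we have $\lambda\geq r_{m}/m$.
\end{lemma}

\begin{proof}
Write $A_{k+m}=A_{k}\otimes W$, where $W$ is the product of the last $m$ factors. Let $I$ be the column of a largest entry of $A_{k}$. Then
$$
\|A_{k+m}\|\geq\|A_{k}\|+\|W\|_{I}.
$$
Since $I$ is independent of $W$, formula \eqref{E-index} gives $h_{k+m}\geq h_{k}+r_{m}$. Now apply \eqref{E-step}.
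\end{proof}

For the two-parameter bound, fix $l\geq1$ and put
$$
c_{j}=\min_{i}\E(A_{l})_{ij},
\qquad
b_{l,m}=\E\max_{j}\bigl(c_{j}+\|A_{m}\|_{j}\bigr).
$$
In the notation of \cite{K}, the row $(c_{1},\ldots,c_{n})$ is $(\E[A_{l}^{-}]\otimes\bm{0})^{-}$, so that $b_{l,m}=\E\|(\E[A_{l}^{-}]\otimes\bm{0})^{-}\otimes A_{m}\|$. The following statement therefore contains \cite[Lemma 3]{K}.

\begin{lemma}\label{L-mixed}
For all integers $l,m\geq1$, we have $b_{l,m}\leq r_{l+m}$, and hence $\lambda\geq b_{l,m}/(l+m)$.
\end{lemma}

\begin{proof}
Write $A_{l+m}=A_{l}\otimes W$ as above, and let $J$ maximize $c_{j}+\|W\|_{j}$. Then $J$ is independent of $A_{l}$, so by \eqref{E-index}, for every $i$,
$$
\E\|A_{l+m}\|_{i}
\geq\E(A_{l})_{iJ}+\E\|W\|_{J}
\geq\E\bigl(c_{J}+\|W\|_{J}\bigr)=b_{l,m}.
$$
Take the minimum over $i$ and use Lemma~\ref{L-row}.
\end{proof}

Thus the two-parameter bound never exceeds the bound by row maxima of the same total length, although it involves shorter products. Table~\ref{T-lower} shows this for the test system.

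\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$(l,m)$ & $(1,1)$ & $(1,2)$ & $(2,1)$ \\
\hline
$b_{l,m}/(l+m)$ & 1.5417 & 1.6188 & 1.6111 \\
$r_{l+m}/(l+m)$ & 1.6528 & 1.6965 & 1.6965 \\
\hline
\end{tabular}
\caption{The bounds of Lemmas~\ref{L-mixed} and \ref{L-row}.}\label{T-lower}
\end{table}

\section{A Sharp Error Estimate}

We now estimate the error $e_{m}=h_{m}/m-\lambda$ of the upper bound. The proof uses none of the preceding lemmas. Put
$$
\mu=\min_{i,j}\E(A_{1})_{ij},
\qquad
C=h_{1}-\mu.
$$
For finite matrices $\mu=-\|\E[A_{1}^{-}]\|$, so $C$ is the constant of \cite{K}.

\begin{theorem}\label{T-error}
Let the matrices $A(k)$ be independent and identically distributed, with $\E\|A(1)\|$ finite. For every integer $m\geq0$,
\begin{equation}\label{E-join}
\lambda\geq\frac{\mu+h_{m}}{m+1}.
\end{equation}
If all entries of $A(1)$ have finite means, then for every integer $m\geq1$,
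\begin{equation}\label{E-error}
e_{m}\leq\frac{C}{m+1}.
\end{equation}
\end{theorem}

\begin{proof}
Write $A_{k+1+m}=A_{k}\otimes V\otimes W$, where $V=A(k+1)$ and $W$ is the product of the last $m$ factors. Let $I$ be the column of a largest entry of $A_{k}$, and $J$ the row of a largest entry of $W$. Joining these two entries through $V$ gives
$$
\|A_{k+1+m}\|\geq\|A_{k}\|+V_{IJ}+\|W\|.
$$
The pair $(I,J)$ is independent of $V$, so $\E V_{IJ}\geq\mu$ by \eqref{E-index}. Hence $h_{k+1+m}\geq h_{k}+\mu+h_{m}$, and \eqref{E-step} yields \eqref{E-join}. If the entries have finite means, then $\mu$ and $h_{m}$ are finite, and $h_{m}\leq mh_{1}$ gives
$$
e_{m}\leq\frac{h_{m}}{m}-\frac{\mu+h_{m}}{m+1}
=\frac{h_{m}/m-\mu}{m+1}
\leq\frac{C}{m+1}.
$$
This is \eqref{E-error}.
\end{proof}

Inequality \eqref{E-join} is \cite[Corollary 4]{K} with the index shifted by one, and \eqref{E-error} implies the estimate $e_{m}\leq C/m$ of \cite[Lemma 5]{K}. Requiring finite means loses nothing, since otherwise $C=+\infty$ and that estimate is void.

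For no $m\geq1$ can the factor $1/(m+1)$ be replaced by a smaller one valid for systems of all orders. To see this, take $n=m+1$, and let every $A(k)$ be the nonrandom matrix with $1$ in the positions $(1,2),\ldots,(m,m+1)$ and $0$ elsewhere. Then $C=1$ and $h_{m}=m$. Every path of $m+1$ steps uses a zero entry, so $h_{m+1}\leq m$, and $\lambda\leq m/(m+1)$ by Lemma~\ref{L-two}. Therefore $e_{m}\geq1/(m+1)$, and \eqref{E-error} is an equality.

For the test system, $h_{1}=25/12$ and $\mu=1$, so $C=13/12$. Table~\ref{T-err} compares the two estimates with the actual error.

\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & $1$ & $2$ & $3$ \\
\hline
$C/m$ & 1.0833 & 0.5417 & 0.3611 \\
$C/(m+1)$ & 0.5417 & 0.3611 & 0.2708 \\
$e_{m}$ & 0.2982 & 0.1432 & 0.0957 \\
\hline
\end{tabular}
\caption{Error estimates for the test system.}\label{T-err}
\end{table}

\end{document}
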